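\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{What is the exact landscape of linear contrastive learning\\ at a finite batch size?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landscape theory of dimensional collapse classifies the stationary points of a quartic approximation to the contrastive loss for Gaussian data. Does the classification hold for the loss itself? We prove that it does, for a linear model of any width, at any batch size, and for elliptical data with Gaussian augmentation. The result covers a class of convex triplet losses that contains both the exact InfoNCE loss and its quartic approximation. Every stationary point selects a subset of the signal-to-noise eigenmodes. We compute its number of unstable directions and show that it is either a global minimum or a strict saddle. For arbitrary data, we determine the rank of every local minimum of InfoNCE. The exact theory also departs from the approximate one: a penalty of strength $\lambda$ can collapse modes whose signal-to-noise ratio is of order $1/\log(N/\lambda)$ at batch size $N$, although the Hessian at the origin puts the threshold at order $\lambda$.
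\end{abstract}

\section{Introduction}

Contrastive self-supervised learning (SSL) trains an encoder to place two views of one sample closer together than views of different samples \citep{oord,chen}. The learned representation often occupies only part of the available space, a phenomenon called \emph{dimensional collapse} \citep{jing}. \citet{ziyin} explained collapse through the loss landscape of a linear encoder $x\mapsto Wx$. After an expansion around $W=0$, and for Gaussian data and noise, they arrive at
\begin{equation}\label{eq:quartic}
L_4(W)=-\Tr[WBW^T]+\Tr[W\Sigma W^TW\Sigma W^T],
\end{equation}
where $\Sigma$ is the covariance of the augmented data and $B$ depends on the loss. Their main result, Theorem~1 of that paper, states that every stationary point of $L_4$ satisfies
\begin{equation}\label{eq:old}
W^TW=\tfrac12\Sigma^{-1/2}UM\Lambda U^T\Sigma^{-1/2},
\end{equation}
where $U\Lambda U^T=\Sigma^{-1/2}B\Sigma^{-1/2}$ and $M$ is a diagonal mask of zeros and ones.

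Unless the signal is weak, the minima are far from the origin, and the expansion gives no control there. Sending the batch size to infinity is another way to obtain a closed form \citep{torralba}. Both simplifications make the contribution of the positive pair linear in $W^TW$, which reduces the problem to a spectral one. At a finite batch size, the positive pair sits inside the softmax and couples all the modes. The loss is still convex in $W^TW$, but this does not control the landscape once the width of the encoder restricts the rank.

In this work, we classify the stationary points with neither simplification. Our argument rests on one observation: \emph{adding independent noise to all embeddings increases a convex contrastive loss, strictly and to first order in the variance, along every direction that the encoder uses}. This fact takes the place of a closed form. We show that
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=15pt]
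\item for elliptical data, the stationary points of the exact loss are indexed by masks, and Eq.~\eqref{eq:old} is a special case (Theorem~\ref{thm:stat});
\item the Hessian index of each stationary point has an explicit formula, and there is no spurious local minimum at any width or batch size (Theorem~\ref{thm:index});
\item for arbitrary data, Gaussian augmentation never makes InfoNCE collapse (Theorem~\ref{thm:any}), while a very small penalty can cause collapses that are invisible at the origin (Proposition~\ref{prop:suppress}).
\end{enumerate}
Two counterexamples show that the distributional assumptions cannot simply be dropped.

\section{Related Works}

\textbf{Linear Models of SSL.} Spectral descriptions are available for losses built from second moments \citep{balestriero,simon}. For InfoNCE, \citet{jing} and \citet{tian} obtain spectral problems by holding the softmax weights fixed. Here the weights vary with $W$. With infinitely many negatives, \citet{baptista} relate Gaussian two-encoder problems to low-rank approximation, and \citet{bansal} show that dot-product InfoNCE finds the Fisher subspace of a Gaussian mixture with shared covariance. The same subspace appears in our Theorem~\ref{thm:any}. The suppression of one feature by another has been studied by \citet{intriguing} and \citet{xue}; Proposition~\ref{prop:suppress} is a quantitative instance of it.

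\textbf{Landscapes of Factorized Models.} The pattern of eigenvector subsets and saddles goes back to \citet{baldi}. For a convex function of $W^TW$, a second-order stationary point whose rank is below the width is globally optimal \citep{burer,journee}. We use this argument, but it does not apply to a narrow encoder of full rank. For general triplet data, even finding a local optimum can be computationally hard \citep{yan}. We also use Gaussian integration by parts \citep{stein} and the linearity of conditional means under elliptical laws, which plays a similar role in regression with a misspecified link \citep{liduan}.

Besides \citet{ziyin}, the closest work is that of \citet{torralba}. They compute the infinite-batch limit of InfoNCE for Gaussian embeddings. Under a constraint on the mean squared norm, they show that its global optimum consists of generalized eigenvectors with amplitudes given by water-filling. We do not impose that constraint. We treat every finite batch size, all stationary points together with their Hessians, and non-Gaussian data. We know of no earlier classification of the stationary points of finite-batch InfoNCE for a linear encoder of arbitrary width.

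\section{An Exact Landscape Theory}\label{sec:theory}

A batch consists of $N\ge2$ clean samples $\hat x_1,\dots,\hat x_N\in\R^{d_0}$, which are either fixed or random with finite fourth moments. From these we form $m$ views
\[
x_a=\hat x_{\pi(a)}+\epsilon_a,\qquad a=1,\dots,m,
\]
where $\pi(a)$ is the sample behind view $a$. The noises $\epsilon_a\sim\mathcal N(0,C)$, with $C\succ0$, are independent of each other and of the data. The encoder is $W\in\R^{d_1\times d_0}$, and $d^*:=\min(d_0,d_1)$.

A \emph{triplet} $t=(a,a',b)$ has $a\ne a'$ and $\pi(a)=\pi(a')\ne\pi(b)$. Its margin is
\[
\delta_t=\tfrac12|W(x_a-x_{a'})|^2-\tfrac12|W(x_a-x_b)|^2 .
\]
Given a set $\cT$ of triplets, a function $\psi:\R^{\cT}\to\R$ and $\lambda\ge0$, we study
\begin{equation}\label{eq:loss}
L(W)=\E\,\psi(\delta)+\lambda\Tr[WCW^T]=:F(W^TW).
\end{equation}
The expectation is over the noise and, if they are random, the samples. The margins are linear in $G=W^TW$, so $F$ is defined on all symmetric matrices.

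\begin{assumption}\label{as:psi}
Throughout, $\psi$ is convex and $C^2$ with bounded Hessian. Moreover, there is $\eta\in\R^{\cT}$ such that $\eta\cdot\delta$ is not identically zero as a function of the embeddings, and $y^T\nabla^2\psi\,y>0$ everywhere whenever $\eta\cdot y\ne0$.
\end{assumption}

We write $\psi_t=\partial\psi/\partial\delta_t$ and call $\psi$ \emph{increasing} if every $\psi_t$ is positive. A stationary point is \emph{second-order stationary} if its Hessian is positive semidefinite, and a \emph{strict saddle} otherwise. Table~\ref{tab} summarizes the results for InfoNCE. All proofs are in Appendix~\ref{app}.

\begin{table}[t]
\centering\small
\begin{tabular}{llcll}
\toprule
Data & Noise & $\lambda$ & Spurious local minima & Rank of local minima\\
\midrule
elliptical & Gaussian & $0$ & none & $\min(d_1,\rank A_0)$\\
elliptical & Gaussian & $>0$ & none & $\min(d_1,r^*)$\\
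arbitrary & Gaussian & $0$ & possible, but only if $d_1<\rank A_0$ & $\min(d_1,\rank A_0)$\\
\bottomrule
\end{tabular}
\caption{\textbf{The exact InfoNCE landscape at any batch size.} $A_0$ is the data covariance, and $r^*$ is defined in Proposition~\ref{prop:rank}.}\label{tab}
\end{table}

\subsection{Losses Covered by the Theory}

\textbf{InfoNCE and its weighted form.} Let $\delta_{nn'}$ be the margin formed by two views of sample $n$ and one view of sample $n'$. The weighted InfoNCE loss \citep{tian,ziyin}, averaged over anchors, is Eq.~\eqref{eq:loss} with $\lambda=0$ and
\begin{equation}\label{eq:nce}
\psi(\delta)=\frac1N\sum_{n=1}^N\log\Big(\alpha+\sum_{n'\ne n}e^{\delta_{nn'}}\Big).
\end{equation}
By InfoNCE we mean $\alpha=1$. The second derivative of the $n$-th logarithm along $y$ is the softmax variance of the values $y_{nn'}$ and, when $\alpha>0$, the value $0$. Assumption~\ref{as:psi} therefore holds for $\alpha>0$ with $\eta\cdot\delta=\delta_{12}$, and for $\alpha=0$ and $N\geq3$ with $\eta\cdot\delta=\delta_{12}-\delta_{13}$. This $\psi$ is increasing, and it is bounded below if $\alpha>0$. The same holds if both views of each sample serve as anchors and as negatives.

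\textbf{$\beta$-InfoNCE and weight decay.} \citet{ziyin} propose multiplying the log-partition term by $\beta$. For $0<\beta\le1$, the resulting loss is $\beta$ times Eq.~\eqref{eq:loss} with $\lambda=(1-\beta)/\beta$. If $C=\sigma^2I$, weight decay $\gamma\|W\|^2$ corresponds to $\lambda=\gamma/\sigma^2$.

\textbf{The quartic loss.} Take i.i.d.\ Gaussian samples with covariance $A_0$, so that $\Sigma=A_0+C$. Use one positive pair and two independent negatives, and let $\psi=\frac\lambda2(\delta_1+\delta_2)+\frac13(\delta_1-\delta_2)^2$. The Gaussian moment formulas give $\E\delta_1=\E\delta_2=-\Tr[GA_0]$ and $\E(\delta_1-\delta_2)^2=3\Tr[G\Sigma G\Sigma]$. Thus $L=L_4$ with $B=\lambda(A_0-C)$. Every symmetric $B$ and every $\Sigma\succ0$ arise in this way: take $\lambda$ large, $A_0=(\Sigma+B/\lambda)/2$ and $C=(\Sigma-B/\lambda)/2$.

\subsection{Landscape for Elliptical Data}

\begin{assumption}\label{as:ell}
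In this subsection, $\hat x_n=\mu+A_0^{1/2}\xi_n$, where $A_0\succeq0$ and the $\xi_n$ are i.i.d.\ with identity covariance and an orthogonally invariant law.
\end{assumption}

Examples are Gaussian data, multivariate $t$ data with more than four degrees of freedom, and uniform data on an ellipsoid. The matrices $A_0$ and $C$ need not commute. An \emph{eigenbasis} is a basis $v_1,\dots,v_{d_0}$ with
\[
A_0v_i=\theta_iCv_i,\qquad v_i^TCv_j=\mathbf 1_{i=j},\qquad\theta_1\ge\dots\ge\theta_{d_0}\ge0 .
\]
The number $\theta_i$ is the signal-to-noise ratio of mode $i$. After an orthogonal transformation of the $\xi_n$, we have $v_i^T(\hat x_n-\mu)=\sqrt{\theta_i}\,\xi_{n,i}$. For a \emph{mask} $S\subseteq\{1,\dots,d_0\}$, define
\[
F_S(g)=F\Big(\sum_{i\in S}g_iv_iv_i^T\Big),\qquad g\in\R^S .
\]
This function is strictly convex (Lemma~\ref{lem:convex}), so it has at most one critical point. We call $S$ \emph{admissible} if the critical point exists and has positive entries, and then denote it by $g^S$. The empty mask is admissible.

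\begin{theorem}[All stationary points]\label{thm:stat}
Under Assumption~\ref{as:ell}, $W$ is a stationary point of Eq.~\eqref{eq:loss} if and only if
\begin{equation}\label{eq:solution}
W^TW=\sum_{i\in S}g^S_i\,v_iv_i^T
\end{equation}
for some eigenbasis and some admissible mask $S$ with $|S|\le d^*$.

Every admissible mask is a subset of $\{i:\theta_i>0\}$. If $\lambda=0$ and $\psi$ is increasing and bounded below, as for InfoNCE, then every such subset is admissible.
\end{theorem}

For the quartic loss, $F_S$ is a separable quadratic, and Eq.~\eqref{eq:solution} becomes Eq.~\eqref{eq:old}. In general, the loss, the batch size and the radial law of the data affect the amplitudes but not the available directions. If the $\theta_i$ are distinct and positive, InfoNCE has exactly $\sum_{r=0}^{d^*}\binom{d_0}{r}$ stationary points up to orthogonal transformations of the output.

We turn to stability. For $G=\sum_{i\in S}g_iv_iv_i^T$ and $j\notin S$, let
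\begin{equation}\label{eq:q}
q(G)=\frac12\,\E\sum_{t=(a,a',b)\in\cT}\psi_t(\delta)\,\big(\xi_{\pi(a),j}-\xi_{\pi(b),j}\big)^2 .
\end{equation}
By symmetry, this does not depend on the choice of $j\notin S$. For Gaussian data, $q=\E\sum_t\psi_t$, which for InfoNCE is the mean softmax probability assigned to the negatives.

\begin{theorem}[Hessian index and absence of spurious minima]\label{thm:index}
Under Assumption~\ref{as:ell}, let $W$ be a stationary point with mask $S$. The number of negative eigenvalues of $\nabla^2L(W)$ is
\begin{equation}\label{eq:index}
\#\{(i,j):i\in S,\ j\notin S,\ \theta_j>\theta_i\}\;+\;(d_1-|S|)\cdot\#\{j\notin S:q(W^TW)\,\theta_j>\lambda\}.
\end{equation}
If this number is zero, $W$ is a global minimum. Hence, at every width, each stationary point is either a global minimum or a strict saddle.
\end{theorem}

The first term counts the ways to exchange a learned mode for a better one. The second counts the ways to put a useful mode into an idle output direction. A local minimum therefore keeps the modes with the highest signal-to-noise ratios. The next proposition says how many.

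\begin{proposition}[Rank of the minima]\label{prop:rank}
Under Assumption~\ref{as:ell}, let $\psi$ be bounded below. Let $G_r$ minimize $F$ over $\{\sum_{i\le r}g_iv_iv_i^T:g_i\ge0\}$, with $G_0=0$. Let $r^*$ be the first $r<d_0$ with $q(G_r)\,\theta_{r+1}\le\lambda$, and set $r^*=d_0$ if there is none. Then every local minimum has rank $\min(d_1,r^*)$.
\end{proposition}

\subsection{Landscape for Arbitrary Data}

We now drop Assumption~\ref{as:ell}. In particular, the samples may be a fixed training set. Let $\cD$ be the smallest subspace that almost surely contains $\hat x_{\pi(a)}-\hat x_{\pi(b)}$ for all $(a,a',b)\in\cT$, and let $p=\dim\cD$. For InfoNCE on a fixed training set or on i.i.d.\ samples, $\cD$ is the range of the empirical or population covariance $A_0$, respectively.

\begin{theorem}[No collapse under Gaussian augmentation]\label{thm:any}
Let $\lambda=0$ and let $\psi$ be increasing. The rows of every stationary point lie in $C^{-1}\cD$, and every second-order stationary point has rank exactly $\min(d_1,p)$. If $d_1\ge p$, every second-order stationary point is a global minimum.
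\end{theorem}

\citet{ziyin} predicted from Eq.~\eqref{eq:quartic} that strong augmentation alone does not make InfoNCE collapse. Theorem~\ref{thm:any} proves this for the exact loss and any data, provided that the noise is Gaussian. The following examples mark the limits of the theory.

\begin{proposition}[Role of the assumptions]\label{prop:counter}
Consider InfoNCE with $\lambda=0$, $d_0=2$ and $C=I$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item For Gaussian noise and $d_1=1$, there is a training set of three points for which $L$ has a local minimum that is not global.
\item For $N=d_1=2$, there are Gaussian data with $A_0\succ0$ and a non-Gaussian noise, whose coordinates are uncorrelated standard normals, for which every local minimum has rank one.
\end{enumerate}
\end{proposition}

\section{Implications}

In this section, the samples are i.i.d.\ Gaussian and $\psi$ is Eq.~\eqref{eq:nce} with $\alpha=1$.

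\subsection{Accuracy of the Quartic Theory}

The quartic theory identifies the right directions. To compare amplitudes, let $\Lambda_i=\theta_i/(1+\theta_i)$, and let $h_i=(1+\theta_i)g_i^S$ be the variance of the embedding along mode $i$. With $B=A_0$, Eq.~\eqref{eq:old} gives $h_i=\Lambda_i/2$. The exact amplitudes converge to the minimizers of the limiting loss of \citet{torralba}, taken without their norm constraint.

\begin{proposition}\label{prop:limit}
Let $\lambda=0$. For every admissible $S$ and every $i\in S$,
\[
\lim_{N\to\infty}h_i=\frac{1+\sqrt{9-8\Lambda_i}}{4(1-\Lambda_i)}-1 .
\]
\end{proposition}

The limit diverges as $\Lambda_i\to1$, whereas the quartic prediction stays below $1/2$. For weak modes, the limit is $\frac23\Lambda_i+O(\Lambda_i^2)$. The slope differs from $\frac12$ because the expansion of the log-partition term produces a variance over negatives at a fixed anchor, while Eq.~\eqref{eq:quartic} uses the variance over both.

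\subsection{Collapse Away from the Origin}

Since $q(0)=(N-1)/N$, the origin is unstable along mode $j$ exactly when $\theta_j>\lambda N/(N-1)$. In the quartic theory, such an instability guarantees that a wide enough encoder learns the mode. Proposition~\ref{prop:rank} instead evaluates $q$ after the stronger modes have been learned. If those modes already identify the positive, then $q$ is small and little force is left to oppose the penalty.

\begin{proposition}\label{prop:suppress}
Let $\lambda>0$, let $k\ge1$ be an integer with $2^k\ge(N-1)/\lambda$, and suppose that $\theta_k\ge13$. At every width, the mask of every local minimum excludes all modes with $\theta_j\le4/(k+4)$.
\end{proposition}

For example, take $N=4096$, $\lambda=2^{-20}$ and $k=32$. The origin is unstable along every mode with $\theta_j\ge10^{-6}$, yet all modes with $\theta_j\le1/9$ collapse. At a finite batch size, therefore, the geometry around the origin does not decide which modes survive.

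\section{Conclusion}

We classified the stationary points of linear contrastive learning with Gaussian augmentation and elliptical data, without expanding the loss or taking the batch size to infinity. The mask structure of the quartic theory is exact, and every local minimum is global. The amplitudes and the collapse threshold are different, and they depend on the other modes that have been learned.

Our analysis is limited to linear encoders and Euclidean similarity, and it averages over the augmentation noise. For exact InfoNCE, it does not cover normalized embeddings, $\beta>1$, or weight decay combined with anisotropic noise. It also says nothing about the speed of training. We leave these questions open.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Three Lemmas}

This subsection does not use Assumption~\ref{as:ell}. Let $X=\hat X+\mathcal E$ be the $m\times d_0$ matrix with rows $x_a^T$, split into data and noise. Let $Z=XW^T$, with rows $z_a^T$, and let $\ell(Z)=\psi(\delta)$. We write $e_a$ for standard basis vectors. For $t=(a,a',b)$, put
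\[
J_t=(e_a-e_{a'})(e_a-e_{a'})^T-(e_a-e_b)(e_a-e_b)^T .
\]
Then
\begin{equation}\label{eq:J}
\delta_t=\tfrac12\Tr[Z^TJ_tZ]=\tfrac12\Tr[J_tXGX^T],\qquad\Tr J_t=0,\qquad J_t\hat X=-(e_a-e_b)(\hat x_{\pi(a)}-\hat x_{\pi(b)})^T .
\end{equation}
By Assumption~\ref{as:psi}, $J_\eta:=\sum_t\eta_tJ_t\ne0$. Since $C\succ0$, the matrix $X$ has an everywhere positive density. The bounded Hessian of $\psi$ and the fourth moments of $X$ justify the differentiations under the expectation and the integrations by parts below. In particular, $F$ is $C^2$ and
\begin{equation}\label{eq:chain}
\nabla L(W)=2W\nabla F(G).
\end{equation}

\begin{lemma}[Convexity]\label{lem:convex}
$D^2F(G)[H,H]>0$ for all symmetric $G$ and $H\neq0$. If $\psi$ is bounded below, the sets $\{G\succeq0:F(G)\le c\}$ are compact.
\end{lemma}

\begin{proof}
Let $y_t(X)=\frac12\Tr[J_tXHX^T]$. The quadratic form $\eta\cdot y(X)$ has matrix $\frac12J_\eta\otimes H\ne0$, so it is nonzero for almost every $X$. Hence $D^2F(G)[H,H]=\E[y^T\nabla^2\psi(\delta)y]>0$.

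Let $\psi$ be bounded below, and suppose that a sublevel set with $c\ge F(0)$ is unbounded. Being closed and convex, it contains a ray $\{sH:s\geq0\}$ with $0\ne H\succeq0$. Thus $\E\psi(sy)\le c$ for all $s\ge0$. As $s\to\infty$, the quotient $(\psi(sy)-\psi(0))/s$ increases to a limit, which is nonnegative because $\psi$ is bounded below. By monotone convergence, the limit has mean at most zero, so it vanishes almost surely. Taking $s=1$ gives $\psi(y(X))\le\psi(0)$ almost surely, and hence for every $X$ by continuity.

Now let $X$ have i.i.d.\ standard normal entries. Then $\E y_t=\frac12\Tr J_t\Tr H=0$. Also $\psi(y)>\psi(0)+\nabla\psi(0)\cdot y$ almost surely, since $\eta\cdot y\ne0$. Therefore $\E\psi(y)>\psi(0)$, a contradiction.
\end{proof}

\begin{lemma}[Noise increases the loss]\label{lem:noise}
Define
\[
P=\E\sum_{a=1}^m\nabla^2_{z_a}\ell(Z)+2\lambda I,\qquad R=\E\sum_t\psi_t(\delta)Z^TJ_t\hat X .
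\]
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $u^TPu>0$ whenever $W^Tu\ne0$. Consequently, $PW$ and $W$ have the same row space.
\item $\nabla L(W)=R+PWC$.
\item If $Y$ is independent of $Z$ and has i.i.d.\ centered Gaussian rows, then $\E\ell(Z+Y)\ge\E\ell(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replacing $z_a$ by $z_a+su$ changes $\delta_t$ by $s(J_tZu)_a+\frac12s^2(J_t)_{aa}|u|^2$. Let $y^a\in\R^{\cT}$ have entries $y^a_t=(J_tZu)_a$. The chain rule gives
\[
\sum_au^T\nabla^2_{z_a}\ell\,u=\sum_a(y^a)^T\nabla^2\psi\,y^a+|u|^2\sum_t\psi_t\Tr J_t=\sum_a(y^a)^T\nabla^2\psi\,y^a .
\]
Every term is nonnegative. If $W^Tu\neq0$, then $Zu=XW^Tu$ has a density on $\R^m$, so $J_\eta Zu\ne0$ almost surely. Since $\eta\cdot y^a=(J_\eta Zu)_a$, at least one term is then positive. This proves the inequality. It applies to every nonzero $u$ in the column space of $W$, so $\ker PW=\ker W$, and the row spaces agree.

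(ii) We have $\nabla L=\E\sum_a\nabla_{z_a}\ell\;x_a^T+2\lambda WC$. The clean parts of the $x_a$ contribute $R$. For the noise, Gaussian integration by parts gives $\E[\nabla_{z_a}\ell\;\epsilon_a^T]=\E[\nabla^2_{z_a}\ell]\,WC$.

(iii) Since $\Tr J_t=0$, we have $\E[\delta_t(Z+Y)\mid Z]=\delta_t(Z)$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Unused directions]\label{lem:unused}
If $WCv=0$, then
\[
v^T\nabla F(G)v=\lambda v^TCv-\frac12\,\E\sum_{t=(a,a',b)}\psi_t(\delta)\big(v^T(\hat x_{\pi(a)}-\hat x_{\pi(b)})\big)^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\lambda v^TCv+\frac12\E\sum_t\psi_t(\delta)(Xv)^TJ_t(Xv)$. Because $WCv=0$, the Gaussian vector $\mathcal Ev$ is independent of $(\hat X,\mathcal EW^T)$, and this pair determines $\delta$. Conditionally on the pair, the mean of $(Xv)^TJ_t(Xv)$ is $(\hat Xv)^TJ_t(\hat Xv)+v^TCv\Tr J_t$. Now use Eq.~\eqref{eq:J}.
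\end{proof}

We also use the standard optimality condition that follows from convexity:
\begin{equation}\label{eq:kkt}
G\succeq0,\quad\nabla F(G)\succeq0,\quad\nabla F(G)G=0\quad\Longrightarrow\quad F(G')\ge F(G)\ \text{ for all }G'\succeq0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
Replace each input $x$ by its coordinates $v_i^T(x-\mu)$ in an eigenbasis. The margins are translation invariant, so this amounts to an invertible linear change of $W$. It preserves stationarity, rank and Hessian index. In this proof and all later ones that use Assumption~\ref{as:ell}, we may thus take
\[
C=I,\qquad v_i=e_i,\qquad\hat x_n=\Theta^{1/2}\xi_n,\qquad\Theta=\diag(\theta_1,\dots,\theta_{d_0}).
\]
For every diagonal matrix $D$ of signs, $XD$ has the same law as $X$, and so
\begin{equation}\label{eq:sign}
F(DGD)=F(G).
\end{equation}
In particular, $\nabla F(G)$ is diagonal whenever $G$ is. Let $W$ be stationary, with row space $\cV\subseteq\R^{d_0}$.

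\emph{Step 1: $\Theta\cV=\cV$.} Write $\hat X=\Xi\Theta^{1/2}$, where $\Xi$ has rows $\xi_{\pi(a)}^T$. Let $\Pi$ be the orthogonal projection onto $\Theta^{1/2}\cV$. The reflection $\Xi\mapsto\Xi(2\Pi-I)$ preserves the law of $\Xi$. It leaves $Z$ unchanged, since $\Pi\Theta^{1/2}W^T=\Theta^{1/2}W^T$. Averaging the original and reflected expressions for $R$ gives
\[
R=\Big(\E\sum_t\psi_t(\delta)Z^TJ_t\Xi\Big)\Pi\,\Theta^{1/2}.
\]
The rows of $R$ therefore lie in $\Theta\cV$. By Lemma~\ref{lem:noise}, $PW=-R$, and the row space of $PW$ is $\cV$. Hence $\cV\subseteq\Theta\cV$. As $\dim\Theta\cV\le\dim\cV$, equality holds, and $\Theta$ is invertible on $\cV$.

\emph{Step 2: $G$ is diagonal.} An invariant subspace of a symmetric matrix is spanned by eigenvectors. After an orthogonal change of basis within each eigenspace of $\Theta$, we have $\cV=\mathrm{span}(e_i:i\in S)$, where $|S|\le d^*$ and $\theta_i>0$ for $i\in S$. Let $\Sym(\cV)$ be the space of symmetric matrices with range in $\cV$. By Eq.~\eqref{eq:chain}, $\nabla F(G)$ annihilates $\cV$, so $G$ is a critical point of $F$ restricted to $\Sym(\cV)$. By Lemma~\ref{lem:convex}, it is the unique minimizer of this restriction. Each map $G\mapsto DGD$ preserves both $\Sym(\cV)$ and $F$, so it fixes the minimizer. Thus $G$ is diagonal. Its entries on $S$ are positive because its range is $\cV$, and they form a critical point of $F_S$. This proves Eq.~\eqref{eq:solution}.

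\emph{Step 3: the converse.} If Eq.~\eqref{eq:solution} holds, then $\nabla F(G)$ is diagonal, and its entries indexed by $S$ vanish. Hence $W\nabla F(G)=0$.

\emph{Step 4: admissibility.} Admissibility does not depend on $d_1$. Steps~3 and~1 with $d_1=d_0$ show that an admissible mask contains only modes with $\theta_i>0$. Next, for diagonal $G\succeq0$ with $G_{jj}=0$, Lemma~\ref{lem:unused} gives
\begin{equation}\label{eq:mu}
\nabla F(G)_{jj}=\lambda-q(G)\,\theta_j .
\end{equation}
Suppose that $\lambda=0$, that $\psi$ is increasing and bounded below, and that $\theta_i>0$ on $S$. By Lemma~\ref{lem:convex}, $F_S$ attains its minimum on $[0,\infty)^S$. Since $q>0$, Eq.~\eqref{eq:mu} shows that no coordinate of the minimizer is zero. So $S$ is admissible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}

We first compare an arbitrary subspace with the leading one.

\begin{lemma}\label{lem:top}
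Under Assumption~\ref{as:ell}, let $1\le r\le d_0$. For every $G'\succeq0$ of rank at most $r$, there is $G''\succeq0$ with range in $\mathrm{span}(e_1,\dots,e_r)$ and $F(G'')\le F(G')$.
\end{lemma}

\begin{proof}
Write $G'=W'^TW'$. Choose an $r$-dimensional subspace containing the rows of $W'$, and an orthonormal basis $u_1,\dots,u_r$ of it with $u_i^T\Theta u_j=\theta_i'\mathbf 1_{i=j}$ and $\theta'_1\ge\dots\ge\theta'_r$. Cauchy's interlacing theorem gives $\theta_i'\le\theta_i$. Write $W'=\sum_iw_iu_i^T$, and define $W''=\sum_i\sqrt{\theta_i'/\theta_i}\,w_ie_i^T$, with $0/0:=0$. Then
\[
W''\Theta W''^T=W'\Theta W'^T,\qquad W''W''^T\preceq W'W'^T .
\]
By orthogonal invariance, the law of $W\Theta^{1/2}\xi_n$ depends on $W$ only through $W\Theta W^T$. So $XW'^T$ has the law of $XW''^T+Y$, where $Y$ is independent and has i.i.d.\ rows $\mathcal N(0,W'W'^T-W''W''^T)$. Lemma~\ref{lem:noise}(iii) and $\lambda\ge0$ give the claim for $G''=W''^TW''$.
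\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Write $W=\sum_{i\in S}\sqrt{g_i}\,f_ie_i^T$ with orthonormal $f_i\in\R^{d_1}$, and let $\cV$ be its row space. By Eq.~\eqref{eq:mu}, the diagonal matrix $\nabla F(G)$ has entries $0$ on $S$ and $\nu_j:=\lambda-q(G)\theta_j$ for $j\notin S$. For a perturbation $\Delta$, let $H=W^T\Delta+\Delta^TW$. Then
\[
Q(\Delta):=\tfrac12D^2L(W)[\Delta,\Delta]=\tfrac12D^2F(G)[H,H]+\sum_{j\notin S}\nu_j|\Delta e_j|^2 .
\]

\emph{Step 1: block structure.} Let $\Delta_{ij}=f_i^T\Delta e_j$ and $E_{ij}=e_ie_j^T+e_je_i^T$. We have
\[
H=H_S+\sum_{i\in S,\,j\notin S}\sqrt{g_i}\,\Delta_{ij}E_{ij},
\]
where $H_S\in\Sym(\cV)$ depends only on the columns of $\Delta$ indexed by $S$. By Eq.~\eqref{eq:sign}, the bilinear form $D^2F(G)$ is invariant under conjugation by sign matrices. Flipping coordinate $j\notin S$ negates $E_{ij}$, and it fixes $\Sym(\cV)$ and every $E_{i'j'}$ in the sum with $j'\ne j$. Flipping coordinate $i$ negates $E_{ij}$ and fixes $E_{i'j}$ for $i'\ne i$. All cross terms therefore vanish. With $\Pi_0$ the orthogonal projection onto $\ker W^T$, we obtain
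\begin{equation}\label{eq:blocks}
Q(\Delta)=\tfrac12D^2F(G)[H_S,H_S]+\sum_{i\in S,\,j\notin S}Q(f_ie_j^T)\,\Delta_{ij}^2+\sum_{j\notin S}\nu_j|\Pi_0\Delta e_j|^2 .
\end{equation}
The three terms involve disjoint sets of coordinates of $\Delta$, and the first is nonnegative.

\emph{Step 2: exchanging two modes.} Fix $i\in S$ and $j\notin S$, and recall that $\theta_i>0$. For small $s$, define
\[
W(s)=W+\Big(\sqrt{g_i-s^2\theta_j/\theta_i}-\sqrt{g_i}\Big)f_ie_i^T+s\,f_ie_j^T .
\]
This curve has velocity $f_ie_j^T$ at $s=0$, and
\[
W(s)\Theta W(s)^T=W\Theta W^T,\qquad W(s)W(s)^T=WW^T+s^2(1-\theta_j/\theta_i)f_if_i^T .
\]
The law of the clean embeddings is constant along the curve. Only the variance of the embedded noise along $f_i$ changes. Thus $L(W(s))=\varphi\big(g_i+s^2(1-\theta_j/\theta_i)\big)$, where
\[
\varphi(\tau)=\E\,\ell\big(Z_0+\sqrt\tau\,\zeta f_i^T\big)+\lambda\tau+\text{const}.
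\]
Here $\zeta=\mathcal Ee_i\sim\mathcal N(0,I_m)$, and $Z_0=Z-\sqrt{g_i}\,\zeta f_i^T$ is independent of $\zeta$. Differentiating and integrating by parts in $\zeta$ gives $\varphi'(g_i)=\frac12f_i^TPf_i$. Since $W$ is stationary, we also have $L(W(s))=L(W)+s^2Q(f_ie_j^T)+o(s^2)$. Hence
\[
Q(f_ie_j^T)=\tfrac12f_i^TPf_i\,\Big(1-\frac{\theta_j}{\theta_i}\Big).
\]
By Lemma~\ref{lem:noise}(i), this is negative exactly when $\theta_j>\theta_i$. Since $\Pi_0$ has rank $d_1-|S|$, Eq.~\eqref{eq:blocks} now gives Eq.~\eqref{eq:index}.

\emph{Step 3: global optimality.} Suppose that the index is zero. If $|S|<d_1$, then all $\nu_j\ge0$, and by Eq.~\eqref{eq:kkt} the matrix $G$ minimizes $F$ over all positive semidefinite matrices. If $|S|=d_1$, we use that $\theta_i\ge\theta_j$ for all $i\in S$ and $j\notin S$. After reordering equal eigenvalues, $S=\{1,\dots,d_1\}$. By Step~2 of the proof of Theorem~\ref{thm:stat}, $G$ minimizes $F$ on $\Sym(\cV)$. By Lemma~\ref{lem:top}, it then minimizes $F$ over all positive semidefinite matrices of rank at most $d_1$.
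\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
By Lemma~\ref{lem:convex}, $F$ has a unique minimizer among the positive semidefinite matrices with range in $\mathrm{span}(e_1,\dots,e_r)$. It is diagonal by Eq.~\eqref{eq:sign}, so it equals $G_r$. By Lemma~\ref{lem:top}, $G_r$ is the Gram matrix of a global minimum at width $r$.

Let $\rho=\rank G_{d_0}$. At widths $r\ge\rho$, every global minimum has Gram matrix $G_{d_0}$, by uniqueness. At widths $r<\rho$, every global minimum has rank $r$. Otherwise, Step~3 of the preceding proof would show that its Gram matrix minimizes $F$ over the whole cone, and so equals $G_{d_0}$. By Theorem~\ref{thm:index}, every local minimum therefore has rank $\min(d_1,\rho)$.

It remains to show that $\rho=r^*$. Let $r<\rho$. Then $G_r$ has rank $r$, so the first $r$ diagonal entries of $\nabla F(G_r)$ vanish. Suppose that $q(G_r)\theta_{r+1}\le\lambda$. Since $0\le\theta_j\le\theta_{r+1}$ and $\lambda\ge0$, we get $q(G_r)\theta_j\le\lambda$ for all $j>r$. Eqs.~\eqref{eq:mu} and~\eqref{eq:kkt} then give $G_r=G_{d_0}$, a contradiction. Hence $r^*\ge\rho$. If $\rho<d_0$, the optimality of $G_\rho=G_{d_0}$ and Eq.~\eqref{eq:mu} give $q(G_\rho)\theta_{\rho+1}\le\lambda$. Hence $r^*\le\rho$.
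\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
We work in the original coordinates. Let $W$ be stationary, with row space $\cV$. By Eq.~\eqref{eq:J}, the rows of $R$ lie in $\cD$. By Lemma~\ref{lem:noise}, $PWC=-R$, and the row space of $PWC$ is $C\cV$. Thus $C\cV\subseteq\cD$, and $\rank W\le\min(d_1,p)$.

Suppose that the inequality is strict. Choose a nonzero $v\in\cD$ orthogonal to $C\cV$, so that $WCv=0$, and a unit vector $f$ with $W^Tf=0$. By the minimality of $\cD$, some triplet has $v^T(\hat x_{\pi(a)}-\hat x_{\pi(b)})\ne0$ with positive probability. Lemma~\ref{lem:unused} then gives $v^T\nabla F(G)v<0$. Since
\begin{equation}\label{eq:idle}
L(W+sfv^T)=F(G+s^2vv^T),
\end{equation}
the point $W$ is a strict saddle. This proves the rank formula.

Finally, let $d_1\ge p$ and let $W$ be second-order stationary. Then $C\cV=\cD$, and hence $\R^{d_0}=\cV\oplus\cD^\perp$. The symmetric matrix $\nabla F(G)$ annihilates $\cV$ by Eq.~\eqref{eq:chain}. Every $v\in\cD^\perp$ has $WCv=0$, so $v^T\nabla F(G)v=0$ by Lemma~\ref{lem:unused}. It follows that $\nabla F(G)=0$, and $G$ minimizes $F$ by convexity.
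\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}[Proof of (a)]
Take $\hat x_1=(-T,0)$, $\hat x_2=(T,0)$ and $\hat x_3=(0,K)$, with $T\ge K>0$. Write $W=w^T$. For $w\ne0$, define the gaps $\gamma_{nn'}=|w^T(\hat x_n-\hat x_{n'})|/|w|$. For independent standard normals $\zeta,\zeta',\zeta''$, let
\[
b(\gamma)=\Pr\big(|\zeta-\zeta'|\ge|\gamma+\zeta-\zeta''|\big).
\]
This function is even, continuous and positive, and $b(0)=\frac12$. Each logarithm in Eq.~\eqref{eq:nce} is nonnegative, and the $n$-th is at least $\log2$ when $\delta_{nn'}\ge0$. Therefore
\begin{equation}\label{eq:gap}
L(w)\ge\tfrac13\,b(\gamma_{nn'})\log2\qquad\text{for all }n\ne n' .
\end{equation}
On the other hand, for $|w|=1$, the loss depends only on the differences $w^T(\hat x_n-\hat x_{n'})$, and it tends to zero as the smallest gap tends to infinity. This follows by dominated convergence, since each logarithm is at most $\log3+\frac12(\zeta-\zeta')^2$, where $\zeta,\zeta'$ are the projected noises of its positive pair.

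Consider the closed cone $\mathcal K=\{w:w^T\hat x_1\le w^T\hat x_2\le w^T\hat x_3\}$. On its boundary, either a gap vanishes or $w=0$, so $L\ge\frac16\log2$ there. The unit vector $w_0$ proportional to $(K/(3T),1)$ lies in $\mathcal K$, and all its gaps are at least $K/2$. Fix $K$ so large that $L(w_0)<\frac16\log2$ for all $T\ge K$. By Lemma~\ref{lem:convex}, $L$ attains its minimum over $\mathcal K$. The minimizer is interior, so it is a local minimum of $L$.

Every $w=(w_1,w_2)\in\mathcal K$ has $w_1\ge0$ and $0\le Kw_2-Tw_1\le K|w|$, so $\gamma_{23}\le K$. By Eq.~\eqref{eq:gap}, the value of the local minimum is at least $\frac13\log2\cdot\min_{[0,K]}b>0$, uniformly in $T$. At $w=e_1$, the gaps are $T$, $T$ and $2T$, so $L(e_1)\to0$ as $T\to\infty$. For large $T$, the local minimum is not global.
\end{proof}

\begin{proof}[Proof of (b)]
Let the samples be i.i.d.\ $\mathcal N(0,\diag(\theta_1,\theta_2))$ with $\theta_1,\theta_2>0$. Let the noise be $(\zeta,\tau\zeta)$, where $\zeta$ is standard normal and $\tau$ is an independent uniform sign. The function $F(G)=\E\log(1+e^\delta)$ is still convex and $C^2$, and Eq.~\eqref{eq:sign} still holds.

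On the ray $G=ge_1e_1^T$, it coincides with the loss of the one-dimensional Gaussian problem. By Theorem~\ref{thm:stat}, it has a unique minimizer $g=g(\theta_1)>0$ there. We claim that $g(\theta_1)\to0$ as $\theta_1\to0$. At $\theta_1=0$, the loss on the ray is strictly convex with zero slope at the origin, so $F(g_0e_1e_1^T)>F(0)$ for each fixed $g_0>0$. This inequality persists for small $\theta_1$, and convexity then gives $g(\theta_1)<g_0$.

Let $G=g(\theta_1)e_1e_1^T$, and let $\sigma$ be the logistic function. Let $\zeta,\zeta',\zeta''$ be the first noise coordinates of the anchor, the positive and the negative. Then $\delta=\frac g2(y_+^2-y_-^2)$, where $y_+=\zeta-\zeta'$ and $y_-=\hat x_{1,1}-\hat x_{2,1}+\zeta-\zeta''$. Averaging over the signs and the second data coordinates gives
\[
\nabla F(G)_{22}=\tfrac12\E\big[\sigma(\delta)(\zeta'^2-\zeta''^2)\big]-\theta_2\,\E\sigma(\delta).
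\]
We apply the identity $\E[(\zeta^2-1)h(\zeta)]=\E h''(\zeta)$ in $\zeta'$ and in $\zeta''$, using
\[
\partial^2_{\zeta'}\sigma(\delta)=g^2y_+^2\sigma''(\delta)+g\sigma'(\delta),\qquad\partial^2_{\zeta''}\sigma(\delta)=g^2y_-^2\sigma''(\delta)-g\sigma'(\delta).
\]
The result is
\[
\nabla F(G)_{22}=g\,\E\big[\sigma'(\delta)+\delta\sigma''(\delta)\big]-\theta_2\,\E\sigma(\delta).
\]
By bounded convergence, the first expectation tends to $\frac14$ as $\theta_1\to0$. Fix $\theta_1$ for which it is positive. Neither $g$ nor $\delta$ depends on $\theta_2$, so we can choose $\theta_2>0$ with $\nabla F(G)=\diag(0,\nu)$ and $\nu>0$. Convexity gives $F(G')\ge F(G)+\nu G'_{22}$. Every minimizer over the positive semidefinite cone therefore lies on the ray and equals $G$.

Finally, let $W$ be a local minimum. If $W$ is invertible, $\nabla F(W^TW)=0$ by Eq.~\eqref{eq:chain}. Otherwise, Eq.~\eqref{eq:idle} gives $\nabla F(W^TW)\succeq0$. In both cases Eq.~\eqref{eq:kkt} applies, so $W^TW=G$, which has rank one.
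\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
Fix $g\in(0,\infty)^S$, and put $h_i=(1+\theta_i)g_i$. For one anchor $x$, let $y_1$ be half the squared embedded distance to its positive, and let $y_2,\dots,y_N$ be the same quantity for its negatives. Then
\[
F_S(g)-\log N=\E y_1+\E\log\Big(\frac1N\sum_{n=1}^Ne^{-y_n}\Big).
\]
By Jensen's inequality, the logarithm lies between $-\frac1N\sum_ny_n$ and $0$, so it is bounded in $L^2$ uniformly in $N$. By the law of large numbers conditionally on $x$, it converges almost surely to
\[
\log\E_\chi e^{-|W(x-\chi)|^2/2}=-\frac12\sum_{i\in S}\Big[\log(1+h_i)+\frac{g_i(e_i^Tx)^2}{1+h_i}\Big],
\]
where $\chi\sim\mathcal N(0,I+\Theta)$. Also $\E y_1=\sum_ig_i=\sum_i(1-\Lambda_i)h_i$. Uniform integrability now gives the limit found by \citet{torralba}:
\[
F_S(g)-\log N\ \longrightarrow\ \sum_{i\in S}\Big[(1-\Lambda_i)h_i-\frac12\log(1+h_i)-\frac{h_i}{2(1+h_i)}\Big].
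\]
The limit is strictly convex. Its minimizer solves $(1+h_i)^{-1}+(1+h_i)^{-2}=2(1-\Lambda_i)$, which gives the stated value. That value is positive since $0<\Lambda_i<1$. Pointwise convergence of convex functions on an open convex set is locally uniform, so the minimizers $g^S$ converge to the minimizer of the limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:suppress}}

\begin{proof}
Let $\omega_n=(1+\sum_{n'\ne n}e^{\delta_{nn'}})^{-1}$. Then
\[
\sum_t\psi_t=\frac1N\sum_n(1-\omega_n)\le-\frac1N\sum_n\log\omega_n=\psi .
\]
For Gaussian data, this gives $q(G_r)\le F(G_r)$.

We bound $F(G_r)$ for $r\ge k$ using the test matrix $G=\frac14\sum_{i\le k}e_ie_i^T$. In mode $i$, the differences $y_+$ and $y_-$ from the anchor to its positive and to one negative are centered and jointly Gaussian. Their variances are $2$ and $2+2\theta_i$, and their covariance is $1$. The expectation of $e^{(y_+^2-y_-^2)/8}$ is finite, since $\E e^{y_+^2/8}<\infty$. It equals
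\[
\det\left[I-\frac14\begin{pmatrix}1&0\\0&-1\end{pmatrix}\begin{pmatrix}2&1\\1&2+2\theta_i\end{pmatrix}\right]^{-1/2}=\frac4{\sqrt{13+4\theta_i}},
\]
which is below $\frac12$ for $\theta_i\ge13$. The modes are independent, so $\E e^{\delta_t}\le2^{-k}$. Using $\log(1+y)\le y$, we obtain for $k\le r<d_0$
\[
q(G_r)\le F(G_r)\le F(G)\le(N-1)2^{-k}+\frac{\lambda k}4\le\frac{\lambda(k+4)}4 .
\]
Let $j$ be the first index with $\theta_j\le4/(k+4)$; if there is none, there is nothing to prove. Then $j>k$ and $q(G_{j-1})\theta_j\le\lambda$. By Proposition~\ref{prop:rank}, every local minimum has $|S|\le j-1$. If $S$ contained an index $i\ge j$, it would omit some $i'<j$, and $\theta_{i'}>\theta_i$. Theorem~\ref{thm:index} would then make the point a strict saddle. Hence $S\subseteq\{1,\dots,j-1\}$.
\end{proof}

\end{document}
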